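# Optimal feature selection in mixture composite regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture composite regression model for claim severities, a covariate may act on the mixing probabilities, on the means of the $g$ body components, or on the tail index. This paper determines how strong an effect must be before $n$ claims can reveal where it acts. For numerical covariates, the three sets of variables can be recovered uniformly if and only if their nonzero coefficients are of larger order than $n^{-1/4}$, $n^{-1/(2g)}$ and $n^{-1/2}$, respectively. If $g_0<g$ components are separated, then $g$ is replaced by $g-g_0+1$. Components may coincide and the Fisher information may be singular. The group SCAD estimator attains all three boundaries up to logarithmic factors with one tuning parameter, even with more covariates than claims. For a binary covariate, the boundary for the body deteriorates to $n^{-1/(4g-2)}$. The results hold for Weibull components, and for Gamma components away from an explicit exceptional set.

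## 1 Introduction

A rating factor can raise claim costs in different ways. It can make an expensive type of claim more frequent, it can make claims of a given type larger, or it can thicken the tail. These mechanisms have different consequences for pricing and reinsurance.

Fung, Tzougas and Wüthrich (2021) introduced a mixture composite regression model with one set of coefficients for each mechanism, and a group penalty which selects three sets of variables. Their main empirical conclusion, on Greek motor claims, is that covariates act chiefly through the mixing probabilities. A theory supporting conclusions of this kind has to answer three questions:

1. **Attribution**: How large must an effect be before the data can assign it to the correct part of the model?
2. **Overlapping components**: What remains true when components are close or superfluous, as must be expected when their number is chosen by judgment?
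3. **Optimality**: Does penalized likelihood achieve the best possible performance, also with many candidate variables?

Three lines of research bear on these questions.

- **Oracle properties.** Following Fan and Li (2001), selection consistency was proved for mixtures of regressions by Khalili and Chen (2007), for mixtures of experts by Khalili (2010), and for the composite model by Fung et al. (2021). These results concern a local maximizer and a fixed true parameter with nonsingular Fisher information. The high-dimensional oracle inequality of Städler et al. (2010) also uses an information condition.
- **Estimation in singular mixtures.** The minimax rate for a $g$-point mixing distribution is $n^{-1/(4g-2)}$ under strong identifiability (Heinrich and Kahn, 2018; Wu and Yang, 2020). Ho and Nguyen (2016) study Gamma components, and Do et al. (2022) study regression mixtures. For softmax mixing probabilities, Nguyen et al. (2023) found an interaction between mixing and component parameters, whose algebraic order was determined by Y. Zhang and Q. Zhang (2026). These works concern estimation rather than selection.
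- **Selection with superfluous components.** The closest work is Khalili et al. (2026), who treat feature selection in overspecified finite mixtures of regressions, with a SCAD tuning parameter of order $n^{-1/4}$ up to logarithms.

To our knowledge, the signal strength needed for attribution has not been determined for a mixture whose weights and means both depend on covariates. We make the following contributions.

Firstly, we prove sharp inequalities for the distance between a model and the nearest model in which a given coefficient vector vanishes. The exponents are $2$, $g$ and $1$ for the three parts. They rest on a feature specific to composite models: membership of the tail component is observed, so the softmax denominator can be removed.

Secondly, we derive necessary and sufficient conditions for recovering the three sets of variables. Selection turns out to be possible for effects far smaller than the minimax estimation error.

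Thirdly, we show that every global maximizer of the group SCAD criterion attains these boundaries up to logarithmic factors, and that it is a maximum likelihood estimator in the correct submodel.

Finally, we show that the type of a covariate matters. For a binary covariate the exponent $g$ becomes $2g-1$.

Sections 2 and 3 describe the model and the selection method. Section 4 states the main results, Section 5 constructs the hardest models, and Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 2 Modeling framework

Let $Y>0$ be a claim amount and let $x\in[-1,1]^D$ be a random covariate vector with $x_1=1$ and $D\ge2$. Fix a splicing threshold $\tau>0$ and an integer $g\geq2$. The conditional density of $Y$ is

$$
h_Y(y;\Phi,x)=\sum_{j=1}^g\pi_j(x)f(y;\beta_j^Tx,\phi_j)1\{y\le\tau\}+\pi_{g+1}(x)h(y;\theta,e^{\nu^Tx})1\{y>\tau\},\tag{2.1}
$$

where

$$
\pi_j(x)=\frac{e^{\alpha_j^Tx}}{\sum_{i=1}^{g+1}e^{\alpha_i^Tx}},\qquad \alpha_{g+1}=0,\qquad h(y;\theta,\eta)=\frac{\eta(\tau+\theta)^\eta}{(y+\theta)^{\eta+1}}.
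$$

Here $f(\cdot;t,\phi)$ is obtained by conditioning on $(0,\tau]$ a distribution with mean $e^t$ and shape $\kappa=1/\phi$. We treat two families:

- Gamma, as in Fung et al. (2021): $f\propto y^{\kappa-1}e^{-\zeta y}$ with $\zeta=\kappa e^{-t}$.
- Weibull: $f\propto y^{\kappa-1}e^{-\zeta y^\kappa}$ with $\zeta=(\Gamma(1+\phi)e^{-t})^\kappa$.

All of $\Phi=(\alpha,\beta,\nu,\log\phi,\log\theta)$ is unknown. The effects of covariate $k$ on the three parts are the rows

$$
\Phi_{1k}=(\alpha_{1k},\dots,\alpha_{gk}),\qquad \Phi_{2k}=(\beta_{1k},\dots,\beta_{gk}),\qquad \Phi_{3k}=\nu_k .
$$

The parameter space $\Omega$ is defined by $\sum_{k=1}^D\|\Phi_{lk}\|_2\le R$ for $l=1,2,3$, and $|\log\phi_j|,|\log\theta|\le R$. The constant $R\ge1$ is taken large enough, depending on $g$, that $\Omega$ contains the examples of Section 5. Components may coincide, so $g$ can exceed the true number of components.

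Since $\pi_{g+1}(x)=P(Y>\tau\mid x)$, the distribution of the data determines the *unnormalized body*

$$
A_\Phi(y,x):=\frac{h_Y(y;\Phi,x)}{P(Y>\tau\mid x)}=\sum_{j=1}^g e^{\alpha_j^Tx}f(y;\beta_j^Tx,\phi_j),\qquad y\le\tau.\tag{2.2}
$$

## 3 Feature selection method

We observe $n\ge2$ independent copies of $(Y,x)$ with true parameter $\Phi^0\in\Omega$. The target is $S(\Phi^0)$, where

$$
S(\Phi)=\{(l,k):k\ge2,\ \Phi_{lk}\ne0\}.
$$

Let $\mathcal L_n$ be the log-likelihood. Put $n_1=n$, and let $n_2$ and $n_3$ count the claims in the body and in the tail. The group SCAD criterion is

$$
\mathcal F_n(\Phi)=\mathcal L_n(\Phi)-\sum_{l=1}^3n_l\sum_{k=2}^Dp_\lambda(\|\Phi_{lk}\|_2).\tag{3.1}
$$

The SCAD function $p_\lambda$ is continuous and nondecreasing. It equals $\lambda t$ for $t\le\lambda$ and $2.35\lambda^2$ for $t\ge3.7\lambda$. This is the criterion of Fung et al. (2021) with coordinate contrasts. It includes the fusion of adjacent levels of an ordinal variable coded by cumulative dummies.

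Let $V$ and $H$ be the $L^1$ and Hellinger distances between joint laws:

$$
V(\Phi,\Phi')=E\!\int|h_Y(y;\Phi,x)-h_Y(y;\Phi',x)|\,dy,
$$

$$
H^2(\Phi,\Phi')=E\!\int\Big(\sqrt{h_Y(y;\Phi,x)}-\sqrt{h_Y(y;\Phi',x)}\Big)^2dy .
$$

Then $V\le2H$. We define the *separation* of effect $(l,k)$ by

$$
\Delta_{lk}(\Phi)=\inf\{V(\Phi,\Phi'):\Phi'\in\Omega,\ \Phi'_{lk}=0\}.\tag{3.2}
$$

The competitor $\Phi'$ may change all other parameters. In particular, it may move the effect of covariate $k$ to another part of the model.

## 4 Asymptotic properties

Appendix A.1 states three conditions, involving a margin $\gamma\in(0,1]$ and an integer $1\le g_0<g$.

- **R1** concerns only Gamma components. It keeps the true components away from pairs with equal rates and shapes differing by a nonzero integer.
- **R2** says that $g_0$ of the true components have separated means. It is void for $g_0=1$.
- **R3** says that a covariate is *numerical*: given the other covariates, it takes sufficiently many separated values. A bounded conditional density suffices.

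Let $\Omega_0$ be the set of $\Phi\in\Omega$ satisfying R1 and R2. Fitted and competing parameters always range over all of $\Omega$. Put

$$
r=g-g_0+1,\qquad (r_1,r_2,r_3)=(2,r,1).
$$

**Theorem 1.** *There is $c>0$, depending only on $(g,R,\tau,\gamma)$, such that for every $\Phi^0\in\Omega_0$ and every covariate $k$ satisfying R3,*

$$
\Delta_{1k}(\Phi^0)\ge c\|\Phi^0_{1k}\|_2^2,\qquad
\Delta_{2k}(\Phi^0)\ge c\|\Phi^0_{2k}\|_2^{r},\qquad
\Delta_{3k}(\Phi^0)\ge c|\Phi^0_{3k}| .
$$

*None of the three exponents can be lowered.*

The middle inequality is the main one. Each additional component that is not known to be separated lets the mixing probabilities imitate a body effect to one further order. The next theorem gives the resulting selection boundary.

**Theorem 2.** *Fix $D$ and a known covariate distribution satisfying R3 for all $k\ge2$. Let $\delta_{1n},\delta_{2n},\delta_{3n}\in(0,1]$, and let $\Omega_n$ consist of all $\Phi\in\Omega_0$ with $\|\Phi_{lk}\|_2\ge\delta_{ln}$ for every $(l,k)\in S(\Phi)$. Then*

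$$
\inf_{\hat S}\ \sup_{\Phi\in\Omega_n}P_\Phi\big(\hat S\ne S(\Phi)\big)\longrightarrow0
$$

*if and only if*

$$
n^{1/4}\delta_{1n}\to\infty,\qquad n^{1/(2r)}\delta_{2n}\to\infty,\qquad n^{1/2}\delta_{3n}\to\infty .
$$

For example, take $g=5$ and $g_0=1$. Halving the smallest recoverable effect requires $4$ times as many claims for the tail, $16$ times as many for the mixing probabilities, and $1024$ times as many for the body.

We now turn to the penalized estimator, which does not use the covariate distribution. The following theorem needs none of R1–R3 and applies to covariates of any type. Write $\varepsilon_n=\sqrt{\log(nD)/n}$.

**Theorem 3.** *There are constants $C_0,C_1,C_2$, depending only on $(g,R,\tau)$, with the following property. Let $\Phi^0\in\Omega$ and $s\ge\max(1,|S(\Phi^0)|)$, and suppose that*

$$
C_1\sqrt s\,\varepsilon_n\le\lambda\le1,\qquad \Delta_{lk}(\Phi^0)\ge C_2\sqrt s\,\lambda\quad\text{for all }(l,k)\in S(\Phi^0).
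$$

*Then, with probability at least $1-C_0/n$, every global maximizer $\hat\Phi$ of $\mathcal F_n$ over $\Omega$ satisfies:*

**(a)** *Exact selection: $S(\hat\Phi)=S(\Phi^0)$.*

**(b)** *Oracle property: $\hat\Phi$ maximizes $\mathcal L_n$ over $\{\Phi\in\Omega:S(\Phi)\subseteq S(\Phi^0)\}$.*

Theorems 1 and 3 together give the following.

**Corollary 1.** *Let $\Phi^0\in\Omega_0$, let the active covariates satisfy R3, and take $\lambda=C_1\sqrt s\,\varepsilon_n\le1$. For a constant $C$ depending only on $(g,R,\tau,\gamma)$, the conclusions of Theorem 3 hold whenever*

$$
\|\Phi^0_{lk}\|_2\ge C\Big(\frac{s^2\log(nD)}{n}\Big)^{1/(2r_l)}\qquad\text{for all }(l,k)\in S(\Phi^0).
$$

For bounded $s$ and $D$ polynomial in $n$, this matches Theorem 2 up to logarithmic factors. The tuning parameter is the same for all three parts and does not depend on $g_0$. For bounded $s$ and effects bounded away from zero, selection is consistent as soon as $\log D=o(n)$.

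## 5 Least favorable models

In all examples $\phi_j=\theta=1$, and $\nu=0$ unless stated otherwise. The function $F(t)=f(y;t,1)$ is then bounded below and has bounded derivatives, uniformly for $y\in(0,\tau]$ and bounded $t$. By (2.1) and (2.2), two such models with $\nu=0$ satisfy

$$
H(\Phi,\Phi')\le C\sup_{y,x}|A_\Phi(y,x)-A_{\Phi'}(y,x)|.\tag{5.1}
$$

### 5.1 Numerical covariates

For $j>r$, set $\alpha_j^Tx=0$ and $\beta_j^Tx=2(j-r)$. For small $\epsilon$, all models in this subsection then lie in $\Omega_0$.

Let $z_j$ and $\omega_j$, $j\le r$, be the Gauss–Hermite nodes and weights. Thus $\sum_j\omega_jz_j^q=EZ^q$ for $q\le2r-1$, where $Z$ is standard normal. This quadrature also underlies constructions in Wu and Yang (2020) and Y. Zhang and Q. Zhang (2026).

**Body.** For $j\le r$, define

$$
\begin{aligned}
\Phi^-:&\quad \alpha_j^Tx=\log\omega_j+(1+\epsilon z_j)x_k, &&\beta_j^Tx=\epsilon z_j,\\
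\Phi^+:&\quad \alpha_j^Tx=\log\omega_j+(1-\epsilon z_j)x_k, &&\beta_j^Tx=\epsilon z_j+2\epsilon^2x_k .
\end{aligned}
$$

Under $\Phi^-$, the covariate favors the more expensive of these components and has no body effect. Under $\Phi^+$, it favors the cheaper ones but inflates each of them.

Exponential tilting of a normal distribution is a shift. Hence, for every polynomial $P$,

$$
E\big[e^{\epsilon Zx_k}P(\epsilon Z)\big]=e^{\epsilon^2x_k^2/2}E\big[P(\epsilon Z+\epsilon^2x_k)\big]=E\big[e^{-\epsilon Zx_k}P(\epsilon Z+2\epsilon^2x_k)\big].
$$

Expand the summands of $A_{\Phi^\pm}$ in $\epsilon$. The coefficient of $\epsilon^q$ is a polynomial in $z_j$ of degree at most $q$, and involves only $F(0),\dots,F^{(q)}(0)$. For $q\le2r-1$ we may therefore replace $F$ by its Taylor polynomial and the quadrature by the expectation. These coefficients agree for the two models, and (5.1) gives

$$
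H(\Phi^+,\Phi^-)\le C\epsilon^{2r},\qquad \|\Phi^+_{2k}\|_2=2\sqrt r\,\epsilon^2,\qquad \Phi^-_{2k}=0.\tag{5.2}
$$

Both models have $\|\Phi^\pm_{1k}\|_2\ge1$. The covariate is thus plainly relevant, and only its attribution is in doubt.

**Mixing probabilities.** For $j\le r$, let $\Phi^+$ have $\alpha_j^Tx=\log\omega_j+\epsilon z_jx_k$ and $\beta_j=0$. Let $\Phi^-$ be the same model with $\epsilon=0$. Since $\sum_j\omega_jz_j=0$,

$$
H(\Phi^+,\Phi^-)\le C\epsilon^2,\qquad \|\Phi^+_{1k}\|_2=\epsilon\|z\|_2,\qquad \Phi^-_{1k}=0.\tag{5.3}
$$

**Tail.** Keep this last $\Phi^-$, and obtain $\Phi^+$ from it by setting $\nu_k=\epsilon$. The Lipschitz bound (A.2) below gives

$$
H(\Phi^+,\Phi^-)\le C\epsilon.\tag{5.4}
$$

These three pairs prove the sharpness assertion of Theorem 1.

### 5.2 Binary covariates

With two levels, components can exchange places without changing the distribution, so the body effect needs a measure that ignores labels. Let $\varrho_k(\Phi)$ be the Hausdorff distance between the sets $\{\beta_j^Tx:j\le g\}$ at $x_k=0$ and at $x_k=1$, averaged over the other covariates.

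**Theorem 4.** *Let $g_0=1$, and let $x_k\in\{0,1\}$ take each value with conditional probability at least $\gamma$ given the other covariates.*

**(a)** *For all $\Phi^0\in\Omega_0$, we have $\Delta_{2k}(\Phi^0)\ge c\,\varrho_k(\Phi^0)^{2g-1}$, where $c>0$ depends only on $(g,R,\tau,\gamma)$.*

**(b)** *For small $\epsilon$ there are $\Phi^\pm\in\Omega_0$ with $\varrho_k(\Phi^+)=\epsilon$ and $H(\Phi^+,\Phi^-)\le C\epsilon^{2g-1}$, such that $x_k$ acts only on the body under $\Phi^+$ and only on the mixing probabilities under $\Phi^-$.*

**Proof of (b).** Put $v_i=2^{2-2g}\binom{2g-1}{i}$, and for $j\le g$ define

$$
\begin{aligned}
\Phi^+:&\quad \alpha_j^Tx=\log v_{2j-2}, &&\beta_j^Tx=\epsilon(2j-1-x_k),\\
\Phi^-:&\quad \alpha_j^Tx=(1-x_k)\log v_{2j-2}+x_k\log v_{2j-1}, &&\beta_j^Tx=\epsilon(2j-1).
\end{aligned}
$$

The models agree at $x_k=0$. At $x_k=1$, their unnormalized bodies differ by the finite difference $\sum_i(-1)^iv_iF(i\epsilon)=O(\epsilon^{2g-1})$. Now apply (5.1). ∎

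The boundary for a binary covariate is therefore $n^{-1/(4g-2)}$. Part (a), proved in Appendix A.6, uses the moment comparison of Wu and Yang (2020). The faster boundary for numerical covariates does not follow from such estimation bounds, as the next remark shows.

**Remark 1.** For a numerical covariate, compare the weights $v_{2j-2}$ and log-means $\epsilon(2j-2)x_k$ with the weights $v_{2j-1}$ and log-means $\epsilon(2j-1)x_k$. The same finite difference gives $H\le C\epsilon^{2g-1}$, while every slope of one model is at least $\epsilon$ away from every slope of the other. So for $g_0=1$ the slopes cannot be estimated uniformly faster than $n^{-1/(4g-2)}$, although their presence can be decided at the much finer scale $n^{-1/(2g)}$.

## 6 Discussions

The three mechanisms of a mixture composite regression model require very different amounts of data. For numerical covariates, the boundaries for the tail and for the mixing probabilities have exponents that do not depend on the number of components. The boundary for the body deteriorates with every unresolved component.

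Consequently, when components overlap, finding a variable in the mixing probabilities but not in the body is weak evidence that it has no body effect. This is a worst-case statement, and it does not imply that any particular fitted model is wrong.

Several questions remain open:

- Theorem 3 concerns global maximizers in a correctly specified model with known $\tau$. It gives no guarantee for an EM algorithm, and it does not cover all-pairs fusion of nominal levels.
- We do not know whether the exponent $r$ persists for Gamma components violating R1.
- Our upper bounds use (2.2), and we have not determined the exponents for softmax mixtures in which no class is observed.

## Appendix A: Supplementary information for Sections 4 and 5

### A.1 Regularity conditions

Let $\kappa_j$ and $\zeta_j(x)$ be the values of $\kappa$ and $\zeta$ for component $j$ at $x$.

**R1.** (Gamma components only.) Almost surely, $|\kappa_i-\kappa_j-q|+|\zeta_i(x)-\zeta_j(x)|\ge\gamma$ for all $i,j$ and all integers $q\ge1$.

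**R2.** Almost surely, some $g_0$ of the numbers $\beta_1^Tx,\dots,\beta_g^Tx$ are pairwise at least $\gamma$ apart.

**R3.** Almost surely, given the other covariates, $x_k$ belongs to any union of fewer than $m_0:=2g(g+1)$ intervals of length $\gamma$ with probability at most $1-\gamma$.

The case $q=1$ of R1 corresponds to the degeneracy identified by Ho and Nguyen (2016). Equal components do not violate R1. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(g,R,\tau,\gamma)$.

The density (2.1) depends on $(\Phi,x)$ only through

$$
\mathbf u=(\alpha^Tx,\beta^Tx,\nu^Tx,\log\phi,\log\theta)\in[-R,R]^{3g+2}.
$$

We extend it to all real $\mathbf u$ by passing each coordinate through a fixed bounded smooth function which has bounded derivatives and is the identity on $[-R,R]$. Put $B(y)=1+|\log y|$. Direct differentiation, and the power behavior of the densities at $0$ and $\infty$, give uniformly in $\mathbf u$

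$$
\|\nabla_{\mathbf u}\log h_Y\|\le CB(y),\qquad \|\nabla^2_{\mathbf u}\log h_Y\|\le CB(y)^2,\qquad \int e^{cB(y)}h_Y\,dy\le C.\tag{A.1}
$$

Integrating the derivative of $\sqrt{h_Y}$ along a segment yields

$$
H^2(\Phi,\Phi')\le C\,E\|\mathbf u-\mathbf u'\|_2^2\le C\|\Phi-\Phi'\|_1^2.\tag{A.2}
$$

### A.2 A moment inequality

A *configuration* of size $m\le2g$ is a list of $m$ atoms $(w_j,a_j,t_j,b_j)$ with

$$
e^{-R}\le|w_j|\le e^R,\qquad |a_j|,|t_j|,|b_j|\le R,\qquad b_j=0\ \text{ whenever }w_j<0.
$$

In the application, positive atoms are true components and negative atoms are components of a competitor without body effect. The numbers $a_j$, $t_j$ and $b_j$ are the mixing slope, the body intercept and the body slope.

A configuration acts on polynomials $Q(a,t)$ by

$$
\Lambda(Q)=\sum_{j=1}^mw_j\sum_{i\ge0}\frac{b_j^i}{i!}\,(\partial_a\partial_t)^iQ(a_j,t_j).\tag{A.3}
$$

Write

$$
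\|\Lambda\|_d=\max_{u+v\le d}|\Lambda(a^ut^v)|,\qquad \|\Lambda\|=\|\Lambda\|_{2g},\qquad \bar b=\max_j|b_j|.
$$

Put $d(m)=m$ for $m\neq3$, and $d(3)=4$.

**Proposition 1.**

**(a)** *Every configuration of size $m$ satisfies $\|\Lambda\|+\bar b^{\,d(m)/2}\le C\|\Lambda\|_{d(m)}$.*

**(b)** *Let $m=2g$. If, for some $\xi\in[-1,1]$, some $g_0$ of the numbers $t_j+b_j\xi$ are pairwise at least $\gamma$ apart, then $\bar b^{\,r}\le C\|\Lambda\|$.*

The proof is an induction over clusters of atoms at different scales, in the spirit of Heinrich and Kahn (2018). We first record how rescaling acts.

Choose the location $(a_*,t_*)$ of any atom as center. Define the radius and the centered moments by

$$
\rho=\max_j\max\big(|a_j-a_*|,|t_j-t_*|,|b_j|^{1/2}\big),\qquad M_{uv}=\Lambda\big((a-a_*)^u(t-t_*)^v\big).
$$

If $\rho>0$, the atoms $\big(w_j,(a_j-a_*)/\rho,(t_j-t_*)/\rho,b_j/\rho^2\big)$ form a configuration of radius one with moments $\rho^{-u-v}M_{uv}$. Suppose (a) holds for it. Since $\rho\le2R$, we obtain, with $d=d(m)$,

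$$
\bar b^{\,d/2}\le C\|\Lambda\|_d,\qquad |M_{uv}|\le C\rho\|\Lambda\|_d\quad\text{for }d<u+v\le2g.\tag{A.4}
$$

These bounds are trivial when $\rho=0$, and they imply (a) for $\Lambda$. So it suffices to prove (a) at radius one, and (a) for size $m$ implies (A.4) for size $m$.

**Lemma 1.** *If a configuration of size $m$ has $\|\Lambda\|_{d(m)}=0$, then $\bar b=0$.*

**Proof.** Group the atoms by the value of $a_j$, and let $p$ be the number of groups. Testing against polynomials in $a$ of degree less than $p$ shows that every group has total weight zero. So every group contains atoms of both signs, and $2p\le m$.

Let $P(a)$ be the monic polynomial with a simple zero at each group. Then

$$
\Lambda\big(P(a)^2t^2\big)=2\sum_jw_jb_j^2P'(a_j)^2.\tag{A.5}
$$

Only positive atoms contribute to this sum. This proves the lemma when $2p+2\le d(m)$.

Otherwise $m\in\{2p,2p+1\}$ and $m\ne3$. For every polynomial $q$ of degree at most $2p-1$,

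$$
0=\Lambda\big(q(a)t\big)=\sum_jw_j\big(t_jq(a_j)+b_jq'(a_j)\big).
$$

Hermite interpolation gives $\sum w_jt_j=\sum w_jb_j=0$ within each group. In a group of two atoms, both therefore have $b_j=0$ and the same $t_j$, so they cancel in $\Lambda$.

At most one other group exists. If it does, it has three atoms and $m\ge5$. We then apply (A.5) to that group alone, with a test polynomial of degree four. ∎

We say that a linear functional $\mu$ on polynomials of degree at most $2g$ is *of type $m$ at $z\in\mathbb R^2$* if

$$
\mu(Q)=\sum_{\substack{u,v\le m-1\\ u+v\le d(m)}}c_{uv}\,\partial_a^u\partial_t^vQ(z),\qquad\text{with }c_{22}\ge0\text{ when }m=3.
$$

**Lemma 2.** *Let $\mu_1,\dots,\mu_p$, $p\ge1$, be nonzero functionals of types $m_1,\dots,m_p$ at distinct points $z_i=(a_i,t_i)$. If $\sum_im_i\le m\le2g$, then $\sum_i\mu_i(Q)\ne0$ for some polynomial $Q$ of degree at most $d(m)$.*

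**Proof.** The functional $\mu_i$ annihilates multiples of $(a_i-a)^{m_i}$ and multiples of $(t_i-t)^{m_i}$. At any other point, at least one of these two factors is nonzero.

Suppose first that some functional, say $\mu_1$, has order at most $m_1$. Choose such a factor for every $i\ne1$ so that their product $K$ has $K(z_1)\ne0$. Let $Q_0$ be a monomial centered at $z_1$, of largest degree subject to $\mu_1(Q_0)\ne0$. Then $\deg(KQ_0)\le m$ and

$$
\sum_i\mu_i(KQ_0)=K(z_1)\mu_1(Q_0)\neq0.
$$

Otherwise every $m_i$ equals $3$ and every $\mu_i$ has $c_{22}>0$. If $p=1$, take $Q=(a-a_1)^2(t-t_1)^2$.

If $p\ge2$, label the points in increasing lexicographic order. For each $i\ge3$, take the factor $(a_i-a)^3$ if $a_i>a_1$, and $(t_i-t)^3$ if $a_i=a_1$. Their product $K$ satisfies $K(z_1)>0$ and $K(z_2)\ge0$. Define $Q_0$ as follows:

- If $t_1=t_2$, let $Q_0=(t-t_1)^2(a-a_1)^2(a-a_2)^2$.
- If $a_1=a_2$, let $Q_0=(a-a_1)^2(t-t_1)^2(t-t_2)^2$.
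- Otherwise, let $Q_0$ be the fourth power of a nonzero affine function vanishing at $z_1$ and $z_2$.

At both $z_1$ and $z_2$, all derivatives of $Q_0$ of order at most three vanish, and $\partial_a^2\partial_t^2Q_0>0$. Thus $\sum_i\mu_i(KQ_0)>0$, and $\deg(KQ_0)\le3(p-2)+6\le m$. ∎

**Lemma 3.** *Let $\Lambda_n$ be configurations of size $m$ whose atoms converge, with $\bar b_n\to0$. Cluster the atoms by the limit of $(a_j,t_j)$, and write $\Lambda_n=\sum_i\Lambda_{ni}$ accordingly. If Proposition 1(a) holds for all the cluster sizes $m_i$, then*

$$
\sigma_n:=\max_i\|\Lambda_{ni}\|=O\big(\|\Lambda_n\|_{d(m)}\big).
$$

**Proof.** If not, there is a subsequence along which $\sigma_n>0$, $\|\Lambda_n\|_{d(m)}/\sigma_n\to0$ and $\Lambda_{ni}/\sigma_n\to\mu_i$. The $\mu_i$ are not all zero, and their sum vanishes up to degree $d(m)$. This contradicts Lemma 2 once we show that each $\mu_i$ is of type $m_i$ at the limit point of its cluster.

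Fix a cluster. Its radius tends to zero, so (A.4) gives $M_{uv}=o(\sigma_n)$ for $u+v>d(m_i)$.

For $u\ge m_i$, the functional $\Lambda_{ni}$ annihilates $(a-a_*)^{u-m_i}\prod_j(a-a_j)$, where the product runs over the cluster. Expanding in powers of $a-a_*$ gives $M_{u0}=o(\sigma_n)$. In the same way, $M_{0v}=o(\sigma_n)$ for $v\ge m_i$. This settles all cases with $m_i\ne3$.

If $m_i=3$, choose as center an atom such that the other two have the same sign, and translate it to the origin. Then $\sum_j|w_j|a_j^2=|M_{20}|\le C\sigma_n$. Hence

$$
M_{31}=\sum_jw_ja_j^2(a_jt_j+3b_j)=o(\sigma_n),
$$

and likewise $M_{13}=o(\sigma_n)$. Since negative atoms have $b_j=0$,

$$
M_{22}=\sum_jw_j\big\{2(b_j+a_jt_j)^2-a_j^2t_j^2\big\}\ge-\sum_j|w_j|a_j^2t_j^2=o(\sigma_n).
$$

So $c_{22}\ge0$ in the limit. ∎

**Proof of Proposition 1.** (a) Assume the claim for all sizes below $m$, and suppose it fails for $m$. Then there are configurations of radius one with

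$$
\|\Lambda_n\|_{d(m)}\big/\big(\|\Lambda_n\|+\bar b_n^{\,d(m)/2}\big)\to0.\tag{A.6}
$$

Pass to a subsequence along which the atoms converge. The denominator is bounded, so Lemma 1 applies to the limit configuration and gives $\bar b_n\to0$.

As the radius is one, there must be at least two clusters, each of size below $m$. For $m=1$ this is already a contradiction. In general, the induction hypothesis and the monotonicity of $d(\cdot)$ give

$$
\|\Lambda_n\|+\bar b_n^{\,d(m)/2}\le C\sigma_n.
$$

Together with Lemma 3, this contradicts (A.6).

(b) Suppose that $\|\Lambda_n\|/\bar b_n^{\,r}\to0$ along a sequence with convergent atoms. Then $\|\Lambda_n\|\to0$, and (a) gives $\bar b_n\to0$. The separation hypothesis now yields at least $g_0$ clusters.

By Lemma 3, $\sigma_n=O(\|\Lambda_n\|)\to0$, so no cluster is a single atom. Therefore $m_i\le2g-2(g_0-1)=2r$, and $d(m_i)\le2r$. Applying (a) to each cluster gives $\bar b_n^{\,r}\le C\sigma_n=O(\|\Lambda_n\|)$, a contradiction. ∎

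### A.3 Proof of Theorem 1

We first pass from densities to moments of the log-means.

**Lemma 4.** *For $j\le2g$, let $e^{-R}\le|w_j|\le e^R$ and $|t_j|,|\log\phi_j|\le R$. In the Gamma case, suppose that the pairs $(t_j,\phi_j)$ with $w_j>0$ satisfy the inequalities in R1. Then*

$$
\max_{0\le v\le2g}\Big|\sum_jw_jt_j^v\Big|\le C\int_0^\tau\Big|\sum_jw_jf(y;t_j,\phi_j)\Big|dy.
$$

**Proof.** Consider linear independence of the parameter derivatives of $f$, of all orders, at finitely many distinct points. This property is unaffected by a smooth change of parameters or by a positive smooth normalizing constant. We may therefore differentiate the unnormalized kernel by $\partial_\zeta^u\partial_\kappa^v$. The result is analytic on $(0,\infty)$, and as $y\to\infty$ it is asymptotic to a nonzero multiple of

$$
y^{\kappa-1+u}(\log y)^ve^{-\zeta y}\ \ \text{(Gamma)},\qquad y^{\kappa-1+\kappa(u+v)}(\log y)^ve^{-\zeta y^\kappa}\ \ \text{(Weibull)}.
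$$

These orders of growth are pairwise different, except at Gamma points with equal rates and a nonzero integer difference of shapes. So the densities themselves are always linearly independent on $(0,\tau]$. Outside that exception, so are all their derivatives.

Suppose the lemma fails. Take a sequence with convergent parameters along which the right side is of smaller order than the left. The right side then tends to zero. By Fatou's lemma and independence of the densities, the weights at each limit point sum to zero. Every limit point thus carries a positive atom, and R1 rules out the exception.

Cluster the atoms by limit point, and apply Newton's interpolation formula in $t$ and in $\phi$ within each cluster. For every smooth $F$, this expresses $\sum_jw_jF(t_j,\phi_j)$ as a finite combination of divided differences of $F$, one for each cluster and each pair of orders $(u,v)$. The coefficients do not depend on $F$, and the divided differences converge to $\partial_t^u\partial_\phi^vF/(u!\,v!)$ at the limit points.

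Let $\sigma$ be the largest absolute coefficient. Taking $F=t^v$ shows that the left side of the lemma is at most $C\sigma$. Now take $F=f(y;\cdot,\cdot)$, divide by $\sigma$, and pass to a subsequence. Fatou's lemma produces a nontrivial combination of derivatives of $f$ which vanishes almost everywhere. This is a contradiction. ∎

**Choice of covariate values.** Let $\Phi'\in\Omega$, put $V=V(\Phi^0,\Phi')$, and define

$$
e(x)=\int|h_Y(y;\Phi^0,x)-h_Y(y;\Phi',x)|\,dy.
$$

Fix values of the covariates other than $x_k$ at which the conditional mean of $e$ is at most $V$, R3 holds, and R1 and R2 hold conditionally almost surely. By Markov's inequality, $e\le2V/\gamma$ with conditional probability at least $1-\gamma/2$.

Using R3, we can choose successively $m_0$ values $\xi_1,\dots,\xi_{m_0}$ of $x_k$, pairwise at least $\gamma/2$ apart, at which R1 and R2 hold and $e\le2V/\gamma$.

Since $\pi_{g+1}\ge c$, at these values the two models differ by at most $CV$ in $1/\pi_{g+1}$. Their unnormalized bodies (2.2) and their conditional tail densities also differ by at most $CV$ in $L^1$.

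**Mixing probabilities.** Let $\Phi'_{1k}=0$. Under $\Phi'$, the function $1/\pi_{g+1}$ is constant in $x_k$. Under $\Phi^0$, its second derivative in $x_k$ is

$$
\sum_j\alpha_{jk}^2e^{\alpha_j^Tx}\ge e^{-R}\|\Phi^0_{1k}\|_2^2.
$$

Taking the second divided difference at $\xi_1,\xi_2,\xi_3$ gives $\|\Phi^0_{1k}\|_2^2\le CV$.

**Tail.** The survival function $((\tau+\theta)/(y+\theta))^\eta$ identifies $(\theta,\eta)$. Its logarithmic derivative in $\eta$ is unbounded in $y$, while that in $\theta$ is bounded and nonzero, so the two are linearly independent.

By compactness, the distance between two values of $(\log\theta,\log\eta)$ in $[-R,R]^2$ is therefore at most $C$ times the $L^1$ distance of the densities. If $\Phi'_{3k}=0$, applying this at $\xi_1$ and $\xi_2$ gives $|\Phi^0_{3k}|\le CV$.

**Body.** Let $\Phi'_{2k}=0$. As functions of $\xi=x_k$, write the weights in (2.2) as $|w_j|e^{a_j\xi}$ and the log-means as $t_j+b_j\xi$. Take $w_j>0$ for the components of $\Phi^0$ and $w_j<0$ for those of $\Phi'$. This is a configuration of size $2g$. By Lemma 4, the functions

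$$
G_v(\xi)=\sum_{j=1}^{2g}w_je^{a_j\xi}(t_j+b_j\xi)^v,\qquad 0\le v\le2g,
$$

satisfy $|G_v(\xi_i)|\le CV$ for all $i\le m_0$.

Each $G_v$ solves a linear differential equation with constant coefficients, of order $g(2g+1)+g=m_0$, whose characteristic roots lie in $[-R,R]$. By Rolle's theorem, a nonzero solution of such an equation has fewer than $m_0$ real zeros. The linear map from the initial data at $0$ to the values at $\xi_1,\dots,\xi_{m_0}$ is therefore invertible. It depends continuously on the roots and on the separated points, which range over a compact set, so its inverse is uniformly bounded.

Hence $|G_v^{(u)}(0)|\le CV$ for $u,v\le2g$. Leibniz's rule and (A.3) give $G_v^{(u)}(0)=\Lambda(a^ut^v)$, so $\|\Lambda\|\le CV$. By R2 and Proposition 1(b), $\|\Phi^0_{2k}\|_2^r\le CV$.

Taking infima over $\Phi'$ proves the three inequalities. Sharpness was shown in Section 5.1. ∎

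### A.4 Proof of Theorem 2

*Necessity.* Suppose that $n\delta_{ln}^{2r_l}$ is bounded along a subsequence for some $l$. Take the corresponding pair from (5.2)–(5.4), with $\epsilon$ chosen so that $\|\Phi^+_{lk}\|_2=\delta_{ln}$. For large $n$ both parameters lie in $\Omega_n$, their active sets differ, and $nH^2(\Phi^+,\Phi^-)$ is bounded.

By Le Cam's two-point inequality, the two error probabilities of any selector sum to at least $\frac12(1-H^2/2)^{2n}$. This is bounded away from zero.

*Sufficiency.* We use two published facts.

- Every family of sets definable in the real exponential field with restricted analytic functions has finite VC dimension (van den Dries and Miller, 1994; Laskowski, 1992).
- If the sets $\{p>p'\}$ generated by a class of densities have finite VC dimension, then Yatracos' minimum distance estimator has expected $L^1$ error $O(n^{-1/2})$, uniformly over that class (Devroye and Lugosi, 2001).

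The function $(\Phi,x,y)\mapsto h_Y(y;\Phi,x)$ is built from arithmetic operations, comparisons, exponentials, logarithms, and analytic functions of the parameters restricted to compact boxes. It is thus definable. Since the covariate distribution is known, there is an estimator $\tilde\Phi\in\Omega$ with $\sup_{\Phi\in\Omega}E_\Phi V(\tilde\Phi,\Phi)=O(n^{-1/2})$.

Put $\Delta_n=c\min_l\delta_{ln}^{r_l}$, with $c$ from Theorem 1, and define

$$
\hat S=\{(l,k):k\ge2,\ \Delta_{lk}(\tilde\Phi)>\Delta_n/2\}.
$$

We have $|\Delta_{lk}(\tilde\Phi)-\Delta_{lk}(\Phi)|\le V(\tilde\Phi,\Phi)$. By Theorem 1, an error under $\Phi\in\Omega_n$ therefore requires $V(\tilde\Phi,\Phi)\ge\Delta_n/2$. This has probability $O(1/(\sqrt n\Delta_n))$, which tends to zero. ∎

### A.5 Proof of Theorem 3

Write $\varepsilon=\varepsilon_n$, $S=S(\Phi^0)$, $H(\Phi)=H(\Phi,\Phi^0)$ and $\Omega_S=\{\Phi\in\Omega:S(\Phi)\subseteq S\}$. Sums over $S^c$ run over penalized rows only. Constants in this proof do not depend on $\gamma$, $C_1$ or $C_2$. We take $C_1>1$, so that $\sqrt s\,\varepsilon<\lambda\le1$.

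By Chebyshev's inequality, with probability at least $1-C/n$,

$$
\sum_iB(Y_i)^2\le Cn,\qquad n_l\ge cn\quad(l=1,2,3).\tag{A.7}
$$

We work on this event and on the two events constructed in Steps 1 and 3. Step 1 uses the randomized discretization of Barron et al. (2008). For related results on global solutions in linear regression, see C.-H. Zhang and T. Zhang (2012).

**Step 1: a uniform likelihood bound.** Let $\psi_1,\dots,\psi_J$ be the scalar coordinates of $\Phi$, so that $J\le CD$. Consider the grid of all $\Phi'$ with coordinates in $\varepsilon\mathbb Z\cap[-R-1,R+1]$, using the extended model of Appendix A.1. Let $K\le C/\varepsilon$ be the number of nonzero grid values. Then

$$
\sum_{\Phi'}(KJ)^{-\|\Phi'\|_0}=(1+1/J)^J\le e,\qquad E\,e^{\{\mathcal L_n(\Phi')-\mathcal L_n(\Phi^0)\}/2}\le e^{-nH^2(\Phi')/2}.
$$

Markov's inequality and a union bound show that, with probability at least $1-e/n$, every grid point satisfies

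$$
\mathcal L_n(\Phi')-\mathcal L_n(\Phi^0)\le-nH^2(\Phi')+Cn\varepsilon^2(\|\Phi'\|_0+1).\tag{A.8}
$$

Given $\Phi\in\Omega$, round its coordinates independently and without bias to neighboring grid values. Denote the result by $\Phi'$ and the expectation over the rounding by $E'$. With $N(\Phi)=\sum_q\min(|\psi_q|/\varepsilon,1)$, we have, for every $x$,

$$
E'\|\Phi'\|_0=N(\Phi),\qquad E'\mathbf u'=\mathbf u,\qquad E'\|\mathbf u'-\mathbf u\|_2^2\le\varepsilon^2N(\Phi).
$$

A second-order Taylor expansion in $\mathbf u$, with (A.1) and (A.7), gives

$$
E'\mathcal L_n(\Phi')\ge\mathcal L_n(\Phi)-Cn\varepsilon^2N(\Phi).
$$

The triangle inequality and (A.2) give $E'H^2(\Phi')\ge\frac12H^2(\Phi)-C\varepsilon^2N(\Phi)$. Averaging (A.8), we conclude that all $\Phi\in\Omega$ satisfy

$$
\frac{\mathcal L_n(\Phi)-\mathcal L_n(\Phi^0)}n\le-\frac12H^2(\Phi)+Cs\varepsilon^2+C\varepsilon\sum_{S^c}\min(\|\Phi_{lk}\|_2,\varepsilon).\tag{A.9}
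$$

**Step 2: active rows are retained.** Let $P_S$ and $P_{S^c}$ be the two parts of the penalty in (3.1), divided by $n$. By (A.7),

$$
P_{S^c}(\Phi)\ge c\lambda\sum_{S^c}\min(\|\Phi_{lk}\|_2,\lambda).
$$

For large $C_1$, the last term of (A.9) is thus at most $P_{S^c}(\Phi)/2$. Since $\mathcal F_n(\hat\Phi)\ge\mathcal F_n(\Phi^0)$,

$$
\tfrac12H^2(\hat\Phi)+\tfrac12P_{S^c}(\hat\Phi)\le Cs\varepsilon^2+P_S(\Phi^0)-P_S(\hat\Phi).\tag{A.10}
$$

As $P_S(\Phi^0)\le2.35s\lambda^2$, this gives $H(\hat\Phi)\le C\sqrt s\,\lambda$.

Setting a row of $\hat\Phi$ to zero leaves it in $\Omega$. So (3.2) and (A.2) imply

$$
\Delta_{lk}(\Phi^0)\le2H(\hat\Phi)+C\|\hat\Phi_{lk}\|_2.
$$

For large $C_2$, it follows that $\|\hat\Phi_{lk}\|_2\ge3.7\lambda$ for every $(l,k)\in S$. Hence $P_S(\hat\Phi)$ takes its maximal value, and (A.10) improves to

$$
H^2(\hat\Phi)+P_{S^c}(\hat\Phi)\le Cs\varepsilon^2.
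$$

For large $C_1$ we obtain $\sum_{S^c}\min(\|\hat\Phi_{lk}\|_2,\lambda)\le\sqrt s\,\varepsilon<\lambda$. Therefore

$$
T:=\sum_{S^c}\|\hat\Phi_{lk}\|_2\le\sqrt s\,\varepsilon,\qquad P_{S^c}(\hat\Phi)\ge c\lambda T,\qquad H(\hat\Phi)\le C\sqrt s\,\varepsilon.\tag{A.11}
$$

**Step 3: inactive rows vanish.** The set $\Omega_S$ has an $\varepsilon$-net in the $\ell_1$ norm with at most $(C/\varepsilon)^{Cs}$ points. By (A.1), the scores are uniformly subexponential. Bernstein's inequality and a union bound show that, with probability at least $1-C/n$, the average score $n^{-1}\partial_q\mathcal L_n(\Phi')$ is within $C\sqrt s\,\varepsilon$ of its mean for every net point $\Phi'$ and every coordinate $q\le J$.

The score at $\Phi'$ has mean zero under $\Phi'$. By Cauchy–Schwarz and (A.1), its mean under $\Phi^0$ is at most $CH(\Phi')$ in absolute value. By (A.1) and (A.7), the function $n^{-1}\partial_q\mathcal L_n$ is also $C$-Lipschitz in the $\ell_1$ norm.

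Let $\hat\Phi^S\in\Omega_S$ be $\hat\Phi$ with its rows in $S^c$ set to zero, and let $\Phi'$ be a nearest net point to $\hat\Phi^S$. By (A.11) and (A.2), we have $H(\Phi')\le C\sqrt s\,\varepsilon$, and the segment from $\hat\Phi^S$ to $\hat\Phi$ lies within distance $C\sqrt s\,\varepsilon$ of $\Phi'$. Thus $|n^{-1}\partial_q\mathcal L_n|\le C\sqrt s\,\varepsilon$ on this segment, and

$$
0\ge\mathcal F_n(\hat\Phi^S)-\mathcal F_n(\hat\Phi)\ge n\big(c\lambda-C\sqrt s\,\varepsilon\big)T.
$$

For large $C_1$ this forces $T=0$, which proves (a).

Finally, no point of $\Omega_S$ has a larger penalty than $\hat\Phi$. Since $\hat\Phi$ maximizes $\mathcal F_n$, it also maximizes $\mathcal L_n$ over $\Omega_S$, which proves (b). ∎

### A.6 Proof of Theorem 4(a)

Wu and Yang (2020, Proposition 1) prove the following. If two probability measures on $[-1,1]$ have at most $g$ atoms each, and their first $2g-1$ moments differ by at most $\delta$, then their Wasserstein distance $W_1$ is at most $Cg\,\delta^{1/(2g-1)}$.

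Let $\Phi'\in\Omega$ have $\Phi'_{2k}=0$. At almost every $x$, apply Lemma 4 to the two unnormalized bodies. After normalization, the two mixing distributions of the log-means have moments differing by at most $Ce(x)$. Their weights are bounded below, so the cited result bounds the Hausdorff distance between their supports by $Ce(x)^{1/(2g-1)}$.

Under $\Phi'$ the support is the same at $x_k=0$ and at $x_k=1$. Hence the Hausdorff distance $d_H$ between the two supports under $\Phi^0$ satisfies

$$
d_H^{\,2g-1}\le C\big(e(x)|_{x_k=0}+e(x)|_{x_k=1}\big).
$$

Each level has conditional probability at least $\gamma$. Averaging over the other covariates and applying Jensen's inequality gives $\varrho_k(\Phi^0)^{2g-1}\le CV(\Phi^0,\Phi')$. ∎
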